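\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ST}{\mathit{ST}}
\newcommand{\suc}{\mathbf{S}}
\newcommand{\Gh}{\widehat{G}}

\title{A Short Proof of the Sahlqvist-style Correspondence Theorem\\ for Linear-time Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validity of a temporal formula is a second-order condition on frames, since it quantifies over all assignments. Li and Belardinelli defined Sahlqvist formulas for Linear-time Temporal Logic (LTL) and for an auxiliary logic LTL$'$. They showed that for these formulas the condition is first-order, with atoms ranging over arbitrary sets of paths. Their proof, like the textbook proof for modal logic, builds a minimal assignment out of recursively defined accessibility relations. In this paper we give a short, self-contained proof for both logics that dispenses with this construction. The boxed part of the formula already defines the assignment: it suffices to replace $Q(t)$ by $t\neq y$ in it and to negate the result. The justification is that every set is an intersection of complements of singletons.
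\end{abstract}

\section{Introduction}

Correspondence theory asks which modal formulas impose first-order conditions on frames. The best-known sufficient criterion is due to Sahlqvist \cite{Sahlqvist75}. Li and Belardinelli \cite{LB22} carried it over to Linear-time Temporal Logic (LTL), interpreted on the paths of a transition system. Their theorem applies, for example, to a formula equivalent to $((Xq)\,U\,(Gq))\to q$, which turns out to be valid exactly at the periodic paths.

Their proof has several stages. LTL is translated into a logic LTL$'$ whose operators are indexed by paths. An accessibility relation is defined for each string of boxes and shown to capture its meaning. A minimal assignment is then built from these relations by recursion on the formula. One induction characterises this assignment, and another uses it to eliminate the second-order quantifiers.

\paragraph{Contribution.}
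We give a simpler proof of the full theorem, for LTL$'$ \cite[Theorem~4.7]{LB22} and for LTL together. As in that statement, predicate variables range over all sets of paths. The standard translation of an untied formula has the shape $\exists\bar x\,(B\wedge C)$, where $B$ collects the boxed parts and $C$ the rest. Suppose there is one predicate variable $Q$. To find out whether $B$ needs $Q$ to hold at a path $y$, make $Q$ false at $y$ alone and see whether $B$ fails. This test is the first-order formula
\[
\neg B[\,t\neq y\,/\,Q(t)\,],
\]
and substituting it for $Q$ in $C$ eliminates the predicate. Its correctness is a two-line lemma about sets.

The test treats $B$ as a whole, whatever boxes, intervals and conjunctions it contains. We therefore need no accessibility relations, no recursive definition of an assignment, and no induction about either. Nor do we translate LTL into LTL$'$. No result of \cite{LB22} and no other correspondence or elimination theorem is assumed.

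\paragraph{Related Work.}
The theorem and the classes of formulas come from \cite{LB22}, which contains the only earlier proof we know of. The plan of fixing the existential witnesses and then passing to a least assignment is that of Sahlqvist and van Benthem \cite{Sahlqvist75,Benthem85}, and we keep it. Its last step is the idea of Ackermann's lemma \cite{Ackermann35}. The textbook implementation \cite[Sec.~3.6]{BRV01} can be adapted to LTL. One must then still define a relation for each boxed formula, now with interval endpoints as parameters, rewrite the formula in terms of that relation, and assemble the relations belonging to each atom. These are the steps that our test replaces. Algorithmic proofs, such as those for modal logic \cite{CGV06} and for hybrid logic with binder \cite{Zhao21}, compute the assignment by rewriting in a language with nominals and converse modalities. They require proofs that the rules are sound and that the rewriting succeeds.

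Closest in spirit are the order-theoretic accounts, which explain minimal assignments by preservation of intersections: van Benthem \cite{Benthem05}, van Benthem, Bezhanishvili and Hodkinson \cite{BBH12}, and Conradie, Palmigiano and Sourabh \cite{CPS17}. In particular, \cite{BBH12} treats the $\mu$-calculus through completely additive and completely multiplicative formulas, with correspondents in fixed-point logic. Our main lemma is the dual of a fact going back to J\'onsson and Tarski \cite{JT51}: a completely additive operator on a powerset is determined by its values on singletons. We claim none of these ideas as new. Our contribution is the proof for LTL and LTL$'$ that results from using this fact directly as a substitution rule.

\paragraph{Structure of the Paper.}
Sec.~\ref{sec:prelim} fixes the languages and their standard translation. Sec.~\ref{sec:sahl} recalls the Sahlqvist formulas and records one property each of boxed and of negative formulas. Sec.~\ref{sec:corr} proves the theorem and works through an example.

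\section{Preliminaries: Linear-time Temporal Logic}\label{sec:prelim}

We recall the setting of \cite{LB22}, merging its two languages into one.

\subsection{LTL: Syntax}

Fix atoms $q_1,\dots,q_k$. Formulas are given by
\[
\phi ::= q_j \mid \bot \mid \top \mid \neg\phi \mid \phi\wedge\phi \mid \phi\vee\phi \mid G\phi \mid X\phi \mid F\phi \mid \phi\,U\phi \mid F_x\phi \mid \Gh_{s,s'}\phi .
\]
Here $F_x$ binds the path variable $x$, and $s,s'$ are terms denoting paths. Names of fixed paths are treated as free variables. LTL is the fragment without $F_x$ and $\Gh_{s,s'}$, and LTL$'$ is the fragment without $F$ and $U$.

\subsection{LTL: Semantics}

Let $W$ be the set of infinite paths of a transition system. The function $\suc$ deletes the first state of a path. We write $u\leqslant v$ if $v=\suc^n(u)$ for some $n\geqslant0$, and $u<v$ if in addition $u\neq v$. We call $(W,\leqslant,<,\suc)$ a \emph{frame}.

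An \emph{assignment} $h$ gives each atom $q_j$ a set $h(q_j)\subseteq W$. We identify $h$ with the subset $\{(j,u)\mid u\in h(q_j)\}$ of
\[
\Omega=\{1,\dots,k\}\times W .
\]
Thus the assignments are exactly the subsets of $\Omega$. (For assignments that depend only on the first state of a path, see Remark~\ref{rem:states}.) The truth conditions of formulas are those spelled out by the standard translation.

\subsection{Standard Translation and Correspondence}

We use the first-order language with equality, the symbols $\leqslant,<,\suc$, and unary predicate variables $\bar Q=Q_1,\dots,Q_k$, where $Q_j$ denotes $h(q_j)$. A first-order formula is \emph{pure} if no $Q_j$ occurs in it. When a frame and values of the free individual variables are fixed, $h\vDash\theta$ means that $\theta$ is true under the assignment $h$.

\begin{definition}[Standard Translation]\label{def:st}
For a term $t$, the translation $\ST_t$ commutes with the Boolean connectives and constants, and
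\begin{align*}
\ST_t(q_j) &= Q_j(t),\\
\ST_t(X\phi) &= \ST_{\suc(t)}(\phi),\\
\ST_t(G\phi) &= \forall v\,(t\leqslant v\to \ST_v(\phi)),\\
\ST_t(\Gh_{s,s'}\phi) &= \forall v\,(s\leqslant v<s'\to \ST_v(\phi)),\\
\ST_t(F\phi)=\ST_t(F_x\phi) &= \exists x\,(t\leqslant x\wedge \ST_x(\phi)),\\
\ST_t(\phi\,U\psi) &= \exists x\,\bigl(t\leqslant x\wedge \ST_x(\psi)\wedge\forall v\,(t\leqslant v<x\to \ST_v(\phi))\bigr).
\end{align*}
Bound variables, including those of the operators $F_x$, are chosen so that no variable is quantified twice or occurs both free and bound.
\end{definition}

\begin{definition}[Correspondence]
A \emph{local first-order correspondent} of $\phi$ is a pure formula that is equivalent to $\forall\bar Q\,\ST_w(\phi)$ in every frame, for all values of $w$ and of the other free variables.
\end{definition}

By \emph{guarded quantification} we mean passing from $\theta$ to $\forall v\,(\gamma\to\theta)$, where $\gamma$ is pure. Every universal quantifier in Def.~\ref{def:st} has this form. The proof uses nothing about the guards $\gamma$ except their purity.

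\section{Sahlqvist Formulas for LTL}\label{sec:sahl}

Sahlqvist formulas are assembled from boxed and negative formulas. We need a single property of each kind. Both properties are understood to hold in every frame and for all values of the free individual variables.

\subsection{Boxed Formulas}

The \emph{boxes} are $G$, $X$ and the operators $\Gh_{s,s'}$. A \emph{boxed formula} is an atom preceded by zero or more boxes. Call a first-order formula $\theta$ \emph{multiplicative} if, for every family $(h_i)_{i\in I}$ of assignments,
\[
\textstyle\bigcap_{i\in I}h_i\vDash\theta \quad\text{iff}\quad h_i\vDash\theta\text{ for all }i\in I .
\]
The intersection of the empty family is $\Omega$.

\begin{lemma}\label{lem:boxed}
Multiplicative formulas are closed under conjunction and guarded quantification. They include $\top$ and the translations of boxed formulas.
\end{lemma}

\begin{proof}
The quantifier ``for all $i$'' commutes with conjunction. It also commutes with $\forall v\,(\gamma\to\cdot)$, because $\gamma$ does not depend on the assignment. The formulas $\top$ and $Q_j(t)$ are multiplicative, and the translation of a boxed formula arises from some $Q_j(t)$ by guarded quantifications.
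\end{proof}

\subsection{Negative Formulas}

A formula is \emph{positive} if it contains no negation. A \emph{negative formula} is the negation of a positive formula, preceded by zero or more boxes. Call a first-order formula $\theta$ \emph{antitone} if $h\vDash\theta$ and $g\subseteq h$ imply $g\vDash\theta$.

\begin{lemma}\label{lem:negative}
Antitone formulas are closed under conjunction and guarded quantification. They include the pure formulas and the translations of negative formulas.
\end{lemma}

\begin{proof}
Only the claim about negative formulas needs an argument. Reading $\gamma\to\theta$ as $\neg\gamma\vee\theta$, the translation of a positive formula is built from pure formulas and formulas $Q_j(t)$ by $\wedge,\vee,\exists,\forall$. So it stays true when the assignment grows. Its negation is therefore antitone, and remains so under guarded quantifications.
\end{proof}

In \cite{LB22}, formulas equivalent to negative ones are also called negative. Their translations are antitone as well, so the proof below covers this convention.

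\subsection{Sahlqvist Formulas}

\begin{definition}[Sahlqvist Formulas]\label{def:sahl}
Let $\beta$ range over boxed and negative formulas. The \emph{untied} formulas are given by
\[
E ::= \beta \mid E\wedge E \mid FE \mid F_xE \mid \beta\,UE .
\]
A \emph{Sahlqvist formula} is a conjunction $\neg E_1\wedge\dots\wedge\neg E_n$ with each $E_i$ untied.
\end{definition}

This class contains both the LTL and the LTL$'$ Sahlqvist formulas of \cite[Defs.~3.7 and~3.9]{LB22}.

\section{Correspondence Theorem}\label{sec:corr}

We first split the translation of an untied formula into two parts. The main lemma identifies the assignments that satisfy the first part, and the theorem follows by substitution into the second.

\subsection{Translation}

\begin{lemma}\label{lem:split}
From an untied formula $E$ one can compute a multiplicative formula $B$, an antitone formula $C$ and variables $\bar x$ such that $\ST_w(E)$ is equivalent to $\exists\bar x\,(B\wedge C)$.
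\end{lemma}

\begin{proof}
By Defs.~\ref{def:st} and~\ref{def:sahl}, $\ST_w(E)$ is built by $\wedge$ and $\exists$ from pieces of the forms
\[
t\leqslant x,\qquad \ST_t(\beta),\qquad \forall v\,(t\leqslant v<x\to\ST_v(\beta)),
\]
with $\beta$ boxed or negative. Move the existential quantifiers that lie outside the pieces to the front, as the choice of bound variables permits. Let $B$ be the conjunction of the pieces with $\beta$ boxed, and $C$ the conjunction of all other pieces; an empty conjunction is $\top$. Lemmas~\ref{lem:boxed} and~\ref{lem:negative} give the required properties.
\end{proof}

\subsection{Main Lemma}

\begin{lemma}[Main Lemma]\label{lem:main}
Let $B$ be multiplicative. Fix a frame and values of the free individual variables, and put
\[
h_0=\{\,p\in\Omega \mid \Omega\setminus\{p\}\nvDash B\,\}.
\]
Then for every assignment $h$, we have $h\vDash B$ iff $h_0\subseteq h$.
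\end{lemma}

\begin{proof}
We have $h=\bigcap_{p\in\Omega\setminus h}(\Omega\setminus\{p\})$. Hence $h\vDash B$ iff $\Omega\setminus\{p\}\vDash B$ for every $p\notin h$, that is, iff no $p$ outside $h$ belongs to $h_0$.
\end{proof}

\subsection{Correspondence Theorem}

\begin{theorem}[LTL Correspondence Theorem \cite{LB22}]\label{thm:main}
Let predicate variables range over all sets of paths. Then every Sahlqvist formula $\phi$, and in particular every Sahlqvist formula of LTL or of LTL$\,'$, has a local first-order correspondent, which can be computed from $\phi$.
\end{theorem}

\begin{proof}
Since $\forall\bar Q$ distributes over conjunction, we may assume that $\phi=\neg E$ with $E$ untied. Take $B$, $C$ and $\bar x$ from Lemma~\ref{lem:split}, and let $y$ be a new variable. We define pure formulas by two substitutions, renaming bound variables where needed.
\begin{itemize}
\item $B_j(y)$ is $B$ with every $Q_j(t)$ replaced by $t\neq y$, and every $Q_i(t)$ with $i\neq j$ by $\top$.
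\item $C^*$ is $C$ with every $Q_j(t)$ replaced by $\neg B_j(t)$, for $j=1,\dots,k$.
\end{itemize}

Fix a frame and values of $w$, $\bar x$ and the other free variables, and let $h_0$ be as in Lemma~\ref{lem:main}. For a path $u$, the formula $B_j(u)$ says that $\Omega\setminus\{(j,u)\}\vDash B$. So $\neg B_j(u)$ says that $(j,u)\in h_0$, and $C^*$ says that $h_0\vDash C$. Therefore
\begin{align*}
\exists\bar Q\,(B\wedge C)
&\iff h\vDash C\text{ for some }h\supseteq h_0 &&\text{(Lemma~\ref{lem:main})}\\
&\iff h_0\vDash C &&\text{($C$ is antitone)}\\
&\iff C^* .
\end{align*}
This holds for all values of $\bar x$, and $\exists\bar Q$ commutes with $\exists\bar x$. Thus $\exists\bar Q\,\ST_w(E)$ is equivalent to $\exists\bar x\,C^*$. Negating both sides shows that $\forall\bar x\,\neg C^*$ is a local first-order correspondent of $\neg E$.
\end{proof}

The argument uses no property of $\leqslant$, $<$ or $\suc$, so the equivalence holds in every structure for these symbols.

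\begin{remark}\label{rem:states}
Assignments also appear in \cite{LB22} as sets of states, with an atom true at a path when it is true at the first state. The same proof handles this reading if the first-order language has a symbol $\sim$ for ``having the same first state''. Let $\Omega$ consist of the pairs of an index $j$ and a state, and write $t\not\sim y$ for $t\neq y$ in $B_j(y)$.

Without an extra symbol the statement would be false under this reading. The Sahlqvist formula $\neg(q\wedge\neg Xq)$ is then valid at a path iff its first two states coincide. In the complete transition system on $\{0,1\}$ it is valid at $a=0010^\omega$ and not at $b=1010^\omega$. But exchanging $\sigma a$ with $\sigma b$ for every finite word $\sigma$, and fixing all other paths, is a bijection that commutes with $\suc$. It is thus an automorphism of the frame, and no pure formula in $w$ separates $a$ from $b$.
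\end{remark}

\subsection{Example}

Let $E=\neg q\wedge((Xq)\,U\,(Gq))$, so that $\neg E$ is equivalent to the formula in the introduction. There is one witness $x$, and Lemma~\ref{lem:split} gives
\begin{align*}
B&=\forall u\,(x\leqslant u\to Q(u))\wedge\forall v\,(w\leqslant v<x\to Q(\suc(v))),\\
C&=w\leqslant x\wedge\neg Q(w).
\end{align*}
After cancelling a double negation, $C^*$ is
\[
w\leqslant x\wedge\forall u\,(x\leqslant u\to u\neq w)\wedge\forall v\,(w\leqslant v<x\to\suc(v)\neq w).
\]
The correspondent $\forall x\,\neg C^*$ is therefore equivalent to
\[
\forall x\,\bigl(w\leqslant x\to(x\leqslant w\vee\exists v\,(w\leqslant v<x\wedge\suc(v)=w))\bigr).
\]
If $\suc^n(w)=w$ for some $n\geqslant1$, the first disjunct holds whenever $w\leqslant x$. Otherwise both disjuncts fail for $x=\suc(w)$. So $\neg E$ is valid exactly at the periodic paths.

\section{Conclusions}

We have reproved the correspondence theorem of Li and Belardinelli for LTL and LTL$'$, with atoms ranging over sets of paths. The correspondent is obtained from the standard translation by moving existential quantifiers to the front and making two substitutions. All that the proof needs from the building blocks is that boxed formulas are multiplicative and negative formulas are antitone. Any further formula whose translation has one of these properties may therefore serve as $\beta$ in Def.~\ref{def:sahl}, with the same substitutions. The completeness half of Sahlqvist theory is not addressed here.

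\begin{thebibliography}{99}

\bibitem{Ackermann35}
W.~Ackermann, Untersuchungen \"uber das Eliminationsproblem der mathematischen Logik, \emph{Mathematische Annalen} 110 (1935), 390--413.

\bibitem{Benthem85}
J.~van Benthem, \emph{Modal Logic and Classical Logic}, Bibliopolis, Naples, 1985.

\bibitem{Benthem05}
J.~van Benthem, Minimal predicates, fixed-points, and definability, \emph{Journal of Symbolic Logic} 70 (2005), 696--712.

\bibitem{BBH12}
J.~van Benthem, N.~Bezhanishvili and I.~Hodkinson, Sahlqvist correspondence for modal mu-calculus, \emph{Studia Logica} 100 (2012), 31--60.

\bibitem{BRV01}
P.~Blackburn, M.~de Rijke and Y.~Venema, \emph{Modal Logic}, Cambridge University Press, 2001.

\bibitem{CGV06}
W.~Conradie, V.~Goranko and D.~Vakarelov, Algorithmic correspondence and completeness in modal logic. I. The core algorithm SQEMA, \emph{Logical Methods in Computer Science} 2(1) (2006). arXiv:cs/0602024.

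\bibitem{CPS17}
W.~Conradie, A.~Palmigiano and S.~Sourabh, Algebraic modal correspondence: Sahlqvist and beyond, \emph{Journal of Logical and Algebraic Methods in Programming} 91 (2017), 60--84. arXiv:1606.06881.

\bibitem{JT51}
B.~J\'onsson and A.~Tarski, Boolean algebras with operators. Part I, \emph{American Journal of Mathematics} 73 (1951), 891--939.

\bibitem{LB22}
R.~Li and F.~Belardinelli, A Sahlqvist-style correspondence theorem for linear-time temporal logic, arXiv:2206.05973, 2022.

\bibitem{Sahlqvist75}
H.~Sahlqvist, Completeness and correspondence in the first and second order semantics for modal logic, in \emph{Proceedings of the Third Scandinavian Logic Symposium}, North-Holland, 1975, 110--143.

\bibitem{Zhao21}
Z.~Zhao, Algorithmic correspondence for hybrid logic with binder, arXiv:2102.13291, 2021.

\end{thebibliography}

\end{document}
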